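\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Singular value analysis of a two-level preconditioner for the Helmholtz equation in lossy and lossless media}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study GMRES for first order finite element discretizations of the Helmholtz equation with Dirichlet boundary conditions in dimension $d=2,3$. The preconditioner consists of a Galerkin coarse grid correction and an exact Poisson solve. The field of values analysis of this method requires the coarse mesh size $H$ to be small in terms of the stability constant of the problem. Using singular values instead, we remove the stability constant for most wavenumbers $\kappa$. Let the domain $\Omega$ be convex, the meshes quasi-uniform, the loss term any fixed function with $0\le\sigma\le\Lambda$, and $\Lambda H^2$ below a fixed constant. For all $\kappa^2\in[\Lambda,2\Lambda]$ outside a set of relative measure $\varepsilon$, GMRES reaches the tolerance $\tau$ in $O(|\Omega|\kappa^{d+2}H^2/\varepsilon+\log(2/\tau))$ steps. This bound is independent of $\sigma$ and of the fine mesh, although the excluded set is not. A second bound for the same wavenumbers is smaller when the fine grid problem is sufficiently stable, and assumes nothing about the stability of the coarse problem. For tensor product elements in long waveguides, the first bound is attained up to a constant and the second, in a range of losses, up to a logarithm.
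\end{abstract}

\section{Introduction}
\label{sec:intro}

The iterative solution of the Helmholtz equation becomes harder as the wavenumber $\kappa$ grows. The finite element matrix is indefinite and, in the presence of losses, in general not normal. It is therefore usually solved by GMRES with a preconditioner. A classical type of preconditioner \cite{BLP,CW} treats the low frequencies by solving the Helmholtz problem on a coarse grid and leaves the rest to a solver for the Laplace operator. As the coarse problem is the expensive part, one wants to know how the number of iterations depends on the coarse mesh size $H$.

Hannukainen \cite{Ha11,Ha13} studied this question by bounding the field of values (FOV) of the preconditioned matrix. In a convex domain, his main theorem \cite[Section 6]{Ha11} gives $\kappa$-independent convergence when $\kappa^2C_S^2H^2\ll1$, where $C_S$ is the stability constant of the continuous problem. For a fixed constant loss $\sigma>0$ this becomes $\kappa^3H\ll1$. The theorem also allows $\sigma$ to vanish in part of the domain, but no bound for $C_S$ is given in that case, and so no admissible value of $H$ is obtained. For coarser grids the theorem gives no convergence estimate, although the experiments in \cite{Ha11} show that GMRES still converges.

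Later analyses of piecewise polynomial coarse spaces have the same form. Garc\'ia Ramos and Nabben \cite{GN} treat a two-level shifted Laplace preconditioner for the impedance problem when $\kappa^2H$ is small. Galkowski and Spence \cite{GaS} and Graham and Spence \cite{GrS} treat Schwarz preconditioners whose coarse Galerkin solutions are quasi-optimal. For elements of fixed degree $p$, the weakest published condition that we know of is $(\kappa H)^{2p}\rho\ll1$, due to Galkowski, Spence and Tournier \cite{GST}. Here $\rho$ is the norm of the solution operator, normalized so that $\rho\sim\kappa$ in free space. Under this condition they prove that $O(\log\kappa)$ iterations suffice, and beyond it they observe rapid growth numerically. These papers cover boundary conditions, local solvers and polynomial degrees that we do not consider. In each of them, however, a stability bound for the problem decides which coarse grids are admissible.

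In this paper, we show that the stability constant can be removed for the preconditioner of \cite{Ha11}. Consider a convex domain $\Omega\subset\mathbb R^d$, quasi-uniform meshes and any fixed loss function with $0\le\sigma\le\Lambda$. Assume only that $\Lambda H^2$ is below a fixed constant, that is, that the coarse grid has a fixed number of points per wavelength. Our main result, Theorem~\ref{th:most}, implies that for all $\kappa^2\in[\Lambda,2\Lambda]$ outside a set of measure $\varepsilon\Lambda$, the residual is reduced by the factor $\tau$ in
\begin{equation}
\label{eq:intro1}
O\big(N/\varepsilon+\log(2/\tau)\big)\ \text{steps},\qquad N\sim|\Omega|\,\kappa^{d+2}H^2 .
\end{equation}
Thus, for most wavenumbers, the number of iterations stays bounded if $\kappa^2H$ is bounded in two dimensions, or if $\kappa^{5/2}H$ is bounded in three. This holds even in a lossless medium. On coarser grids the bound grows only linearly in $N$. For the same wavenumbers we also prove the bound
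\begin{equation}
\label{eq:intro2}
O\Big(\sqrt{(1+\theta)(1+N/\varepsilon)}\;\log\frac{2+N/\varepsilon}{\tau}\Big),
\qquad \theta\lesssim\kappa^2H^2\big(1+\kappa^2\|P_h\|\big),
\end{equation}
where $\|P_h\|$ is the $L^2$ norm of the fine grid solution operator. The stability of the coarse problem does not appear in either bound. Both follow from estimates that hold for every wavenumber at which the fine and coarse problems are solvable (Theorem~\ref{th:every}). Non-convex polyhedra are covered with $H^2$ replaced by a lower power of $H$.

We also show that, as bounds uniform over convex domains, \eqref{eq:intro1} is optimal and \eqref{eq:intro2} is optimal up to the logarithm (Theorem~\ref{th:lower}). The example consists of long waveguides with tensor product elements. We do not prove optimality on a fixed domain. The excluded wavenumbers depend on $\sigma$ and on the meshes, and all coarse and Poisson problems are solved exactly.

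Our analysis replaces operator norms by geometric means of singular values. For \eqref{eq:intro1} we use the GMRES estimate of Moret \cite{Mo}. For \eqref{eq:intro2} we prove an estimate for operators whose FOV lies in a closed half plane. It combines Moret's argument with the divided difference bound for Krylov approximations of the exponential, for which see Jawecki, Auzinger and Koch \cite{JAK}. Other GMRES bounds that allow the origin to lie in the FOV are given by Crouzeix and Greenbaum \cite{CG}. The geometric means are then controlled by averaging a determinant over $\kappa^2$. Similar averaging for dissipative operators is familiar from localization theory \cite{AENSS}. The idea of excluding a small set of frequencies is taken from Lafontaine, Spence and Wunsch \cite{LSW}, and the effect of near-resonant eigenvalues on GMRES has been studied in other settings in \cite{MGSS,DMMR}.

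Section~\ref{sec:prelim} fixes the model problem and Section~\ref{sec:gmres} contains the two GMRES estimates. We apply them to the preconditioner in Section~\ref{sec:general} and average over the wavenumber in Section~\ref{sec:most}. The lower bound is proved in Section~\ref{sec:example}.

\section{Preliminaries}
\label{sec:prelim}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. The model problem is
\[
-\Delta u-(\kappa^2-\ii\sigma)u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\]
where $\kappa>0$ and $\sigma\in L^\infty(\Omega)$, $\sigma\ge0$. The case $\sigma=0$ is allowed. We write
\[
m=\kappa^2-\ii\sigma,\qquad \mu=\|m\|_\infty,\qquad a(u,v)=(\nabla u,\nabla v)-(mu,v).
\]
The $L^2(\Omega)$ inner product $(\cdot,\cdot)$ is linear in its first argument, and its norm is $\|\cdot\|_0$.

Let $V_H\subsetneq V_h\subset H_0^1(\Omega)$ be nested first order finite element spaces on shape regular meshes of simplices or of rectangular boxes. The coefficient vector of $u\in V_h$ is $\vec x_u$, and $|\cdot|$ is the Euclidean norm. The matrices $A$, $K$ and $M$ are defined by
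\[
\vec x_v^*A\vec x_u=a(u,v),\qquad \vec x_v^*K\vec x_u=(\nabla u,\nabla v),\qquad \vec x_v^*M\vec x_u=(u,v).
\]
The prolongation matrix is $R_H$, and $A_H=R_H^TAR_H$. Residual vectors are compared with functions by the inequality
\begin{equation}
\label{eq:normeq}
\lambda_{\min}(M)\|f\|_0^2\le|M\vec x_f|^2\le\lambda_{\max}(M)\|f\|_0^2\qquad\forall f\in V_h .
\end{equation}
We set $c_M=(\lambda_{\max}(M)/\lambda_{\min}(M))^{1/2}$. This number is bounded independently of $h$ on quasi-uniform meshes \cite{Br}.

Let
\[
W=\{\,w\in V_h \mid (\nabla w,\nabla v)=0\ \ \forall v\in V_H\,\}.
\]
The space $W$ always carries the inner product $(\nabla\cdot,\nabla\cdot)$, whereas $V_h$ and $V_H$ carry the $L^2$ inner product. The coarse mesh enters our estimates only through a number $\eta$ such that
\begin{equation}
\label{eq:eta}
\|w\|_0\le\eta\|\nabla w\|_0\qquad\forall w\in W .
\end{equation}

\begin{lemma}
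\label{le:eta}
One can take $\eta=CH^{1/2+\delta}$, where $C$ and $\delta\in(0,1/2]$ depend only on $\Omega$ and on the shape regularity of the coarse mesh. If $\Omega$ is convex, one can take $\eta=CH$ with $C$ depending only on the shape regularity.
\end{lemma}

\begin{proof}
This is the usual duality argument. Let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=w$. Then $\|\varphi\|_{3/2+\delta}\le C\|w\|_0$, and $|\varphi|_2\le\|w\|_0$ in a convex domain \cite{Da,Gr}. If $\pi_H\varphi$ is the nodal interpolant, then $\|w\|_0^2=(\nabla(\varphi-\pi_H\varphi),\nabla w)$. The interpolation error estimate completes the proof.
\end{proof}

The singular values of an operator $Y$ between finite dimensional Hilbert spaces are denoted by $s_1(Y)\ge s_2(Y)\ge\dots$, continued by zeros. We will use the standard inequalities
\begin{equation}
\label{eq:sv}
s_j(Y_1YY_2)\le\|Y_1\|\,s_j(Y)\,\|Y_2\|,\qquad s_j(I+Y)\le1+s_j(Y).
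\end{equation}

\section{Convergence of GMRES}
\label{sec:gmres}

Let $T$ be an invertible operator on a finite dimensional Hilbert space. Starting from the residual $b$, GMRES produces after $n$ steps a residual of norm
\[
\rho_n(T,b)=\min\{\,\|p(T)b\| \mid \deg p\le n,\ p(0)=1\,\}.
\]
We also need the quantity
\[
d_n(T,b)=\min\{\,\|\chi(T)b\| \mid \chi\text{ monic of degree }n\,\}.
\]
If $d_n=0$, then $\rho_n=0$, since factors $z$ in $\chi$ can be cancelled. The first lemma is due to Moret \cite{Mo}. We include the short proof because its two halves are used separately.

\begin{lemma}
\label{le:moret}
For every $\lambda\in\mathbb C$ and $n\ge1$,
\[
d_n(T,b)\le\|b\|\prod_{j=1}^ns_j(T-\lambda I),\qquad
\rho_n(T,b)\le d_n(T,b)\prod_{j=1}^ns_j(T^{-1}).
\]
\end{lemma}

\begin{proof}
We may assume that $d_n\ne0$. Let $\vol$ denote the square root of the Gram determinant. Applying an operator $Y$ to $n$ vectors multiplies their volume by at most $s_1(Y)\cdots s_n(Y)$. The volumes $v_k=\vol(b,Tb,\dots,T^{k-1}b)$ do not change when $T$ is replaced by $Y=T-\lambda I$. Hence
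\[
d_nv_n=v_{n+1}\le\|b\|\vol(Yb,\dots,Y^nb)\le\|b\|\,v_n\prod_{j=1}^ns_j(Y).
\]
Next, $\rho_n$ is the distance from $b$ to the span of $Tb,\dots,T^nb$. Therefore
\[
\rho_n=\frac{d_nv_n}{\vol(Tb,\dots,T^nb)},\qquad
v_n\le\vol(Tb,\dots,T^nb)\prod_{j=1}^ns_j(T^{-1}).
\]
This gives the second inequality.
\end{proof}

Lemma~\ref{le:moret} gives convergence only after $n$ has exceeded the number of large singular values. The next estimate applies earlier. It has the form of a condition number bound in which the norm of the operator is replaced by the geometric mean of its $n$ largest singular values.

\begin{lemma}
\label{le:diss}
Let $S$ be invertible and let $\Im\langle Sv,v\rangle\ge0$ for all $v$. Let $n\ge1$ and let $g,\beta\ge1$ satisfy
\[
\prod_{j=1}^ns_j(S)\le g^n,\qquad\|S^{-1}\|\le\beta .
\]
Then
\[
\rho_n(S,b)\le5\exp\Big(-\frac{n}{41\,g\beta}\Big)\|b\| .
\]
\end{lemma}

\begin{proof}
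We may assume that $d_n(S,b)\ne0$. Let $\chi$ be the minimizer in the definition of $d_n$, with zeros $\vartheta_1,\dots,\vartheta_n$. By Lemma~\ref{le:moret}, $\|\chi(S)b\|\le g^n\|b\|$. Write $\chi(z)=(z-\vartheta_j)\chi_j(z)$ and $v=\chi_j(S)b\ne0$. By minimality, $(S-\vartheta_jI)v$ is orthogonal to $v$. Thus $\vartheta_j=\langle Sv,v\rangle/\|v\|^2$, and $\Im\vartheta_j\ge0$.

The assumption on $S$ implies $\|e^{\ii sS}\|\le1$ for $s\ge0$. For $t>0$ and an integer $k\ge1$, let
\[
\phi(z)=\Big(\frac{e^{\ii tz/k}-1}{\ii tz/k}\Big)^k=\int_0^te^{\ii sz}\,d\nu(s).
\]
Here $\nu$ is a probability measure on $[0,t]$, namely the $k$-fold convolution of the uniform distribution on $[0,t/k]$. For $k=0$, let $\phi=1$ and let $\nu$ be the unit mass at zero. In all cases $\phi(0)=1$ and $\|\phi(S)\|\le(2k\beta/t)^k$, with $0^0=1$.

Hermite interpolation at the zeros of $\chi$ gives $\phi=q_0+\chi\psi$. Here $\deg q_0<n$, and $\psi(z)$ is the divided difference of $\phi$ at $\vartheta_1,\dots,\vartheta_n,z$. By the Hermite--Genocchi formula,
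\[
\psi(z)=\int\!\!\int_0^t(\ii s)^n\,e^{\ii s(u_1\vartheta_1+\dots+u_n\vartheta_n)}\,e^{\ii su_0z}\,d\nu(s)\,du .
\]
The outer integral is over the simplex $u_j\ge0$, $u_0+\dots+u_n=1$, which has measure $1/n!$. As $\Im\vartheta_j\ge0$, both $|\psi(0)|$ and $\|\psi(S)\|$ are at most $t^n/n!$.

The polynomial $q=q_0+\psi(0)\chi$ has degree at most $n$ and satisfies $q(0)=1$. Since $q=\phi-(\psi-\psi(0))\chi$, we obtain
\[
\|q(S)b\|\le\Big[\Big(\frac{2k\beta}{t}\Big)^k+\frac{2(tg)^n}{n!}\Big]\|b\| .
\]
Choose $t=n/(e^2g)$ and $k=\lfloor t/(2e\beta)\rfloor$. The first term is at most $e^{-k}\le e\exp(-n/(2e^3g\beta))$. The second is at most $2e^{-n}$, because $n!\ge(n/e)^n$. The inequalities $2e^3<41$, $e+2<5$ and $g\beta\ge1$ complete the proof.
\end{proof}

\section{Two-level preconditioner for a general $\sigma$}
\label{sec:general}

In this section $\kappa$ is fixed. Unless stated otherwise, $A$ and $A_H$ are assumed to be invertible. The preconditioner is
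\begin{equation}
\label{eq:B}
B=R_HA_H^{-1}R_H^T+K^{-1}\big(I-AR_HA_H^{-1}R_H^T\big).
\end{equation}
In \cite{Ha11} this matrix is multiplied from the right by $M$ to simplify its interpretation as an operator. We omit this factor, except in Corollary~\ref{co:fov}. From now on, $\vec r_n$ is the $n$th residual of Euclidean GMRES without restarts, applied to the right preconditioned system $AB\tilde{\vec x}=\vec b$.

We begin by writing $AB$ in operator form. Let $\hat m$ be multiplication by $m$ followed by the $L^2$ projection onto $V_h$, so that $\|\hat m\|\le\mu$. For $f\in V_h$, define $P_hf\in V_h$, $P_Hf\in V_H$, $Qf\in V_h$ and $Ef\in W$ by
\begin{align}
a(P_hf,v)&=(f,v)&&\forall v\in V_h,\notag\\
a(P_Hf,v)&=(f,v)&&\forall v\in V_H,\notag\\
(\nabla Qf,\nabla v)&=(f,v)-a(P_Hf,v)&&\forall v\in V_h,\label{eq:Q}\\
(\nabla Ef,\nabla w)&=(f,w)&&\forall w\in W.\notag
\end{align}
By \eqref{eq:eta}, we have
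\begin{equation}
\label{eq:E}
\|\nabla Ef\|_0\le\eta\|f\|_0,\qquad\|Ef\|_0\le\eta^2\|f\|_0,\qquad\|\hat mw\|_0\le\mu\eta\|\nabla w\|_0\quad\forall w\in W.
\end{equation}
The matrix $BM$ represents $P_H+Q$. Thus the operator $T=P_h^{-1}(P_H+Q)$ on $V_h$ satisfies
\begin{equation}
\label{eq:ABT}
AB\,M\vec x_f=M\vec x_{Tf}.
\end{equation}
Finally, let
\[
D_h=I+\hat mP_h,\qquad D_H=I+\hat mP_H,\qquad
\alpha_j^h=\mu\eta^2s_j(D_h),\qquad\alpha_j^H=\mu\eta^2s_j(D_H).
\]
The function $-D_hf$ is the discrete Laplacian of $P_hf$. In a convex domain, $\|D_h\|$ is therefore the discrete counterpart of the constant $C_S$ in \cite{Ha11}. By \eqref{eq:sv},
\begin{equation}
\label{eq:alpha}
\alpha_j^h\le\mu\eta^2\big(1+\mu s_j(P_h)\big),\qquad\alpha_j^H\le\mu\eta^2\big(1+\mu s_j(P_H)\big).
\end{equation}

The first lemma shows that $T$ is controlled by the coarse problem and $T^{-1}$ by the fine one.

\begin{lemma}
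\label{le:T}
We have $Q=ED_H$ and
\[
T=I-\hat mED_H,\qquad D_H=D_hT,\qquad T^{-1}=I+\hat mED_h .
\]
In particular, $s_j(I-T)\le\alpha_j^H$ and $s_j(T^{-1})\le1+\alpha_j^h$.
\end{lemma}

\begin{proof}
The right hand side of \eqref{eq:Q} vanishes for $v\in V_H$, so $Qf\in W$. For $v\in W$ it equals $(f+mP_Hf,v)$, so $Q=ED_H$. Again by \eqref{eq:Q},
\[
(Tf,v)=a(P_Hf+Qf,v)=(f,v)-(mQf,v)\qquad\forall v\in V_h .
\]
Hence $T=I-\hat mQ$, and
\[
D_hT=T+\hat m(P_H+Q)=D_H .
\]
Inserting this in the formula for $T$ gives $(I+\hat mED_h)T=I$. The bounds for the singular values follow from \eqref{eq:sv} and \eqref{eq:E}.
\end{proof}

To apply Lemma~\ref{le:diss}, we pass from $T=I-\hat mQ$ to the operator
\[
S=I-Q\hat m:\ W\to W .
\]
This is the Schur complement obtained by eliminating the coarse space. Its FOV lies in the closed upper half plane for every $H$.

\begin{lemma}
\label{le:S}
For all $w\in W$, we have $\Im(\nabla Sw,\nabla w)\ge0$. Moreover,
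\[
s_j(S)\le1+\alpha_j^H,\qquad\|S^{-1}\|\le1+\alpha_1^h .
\]
\end{lemma}

\begin{proof}
Let $\tilde w=w+P_H\hat mw$. Equation \eqref{eq:Q} with $f=\hat mw$ gives
\[
(\nabla Sw,\nabla v)=(\nabla w,\nabla v)-(mw,v)+a(P_H\hat mw,v)=a(\tilde w,v)\qquad\forall v\in V_h .
\]
Take $v=\tilde w$. Since $Sw\in W$ and $\tilde w-w\in V_H$,
\[
\Im(\nabla Sw,\nabla w)=\Im a(\tilde w,\tilde w)=(\sigma\tilde w,\tilde w)\ge0 .
\]
By Lemma~\ref{le:T}, $S=I-ED_H\hat m$ and
\[
(I+ED_h\hat m)S=I+E(D_hT-D_H)\hat m=I .
\]
The remaining claims follow from \eqref{eq:sv} and \eqref{eq:E}.
\end{proof}

We can now estimate the residuals without any condition on the coarse mesh size.

\begin{theorem}
\label{th:every}
Let $\sigma\ge0$ and let $A$ and $A_H$ be invertible. For every initial residual and every $n\ge1$,
\begin{align}
|\vec r_n|&\le c_M\prod_{j=1}^n\alpha_j^H\big(1+\alpha_j^h\big)\,|\vec r_0|,\label{eq:every1}\\
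|\vec r_{n+1}|&\le5c_M\,\alpha_1^H\exp\Big(-\frac{n}{41\,(1+\alpha_1^h)\,g_n}\Big)|\vec r_0|,
\qquad g_n=\prod_{j=1}^n\big(1+\alpha_j^H\big)^{1/n}.\label{eq:every2}
\end{align}
\end{theorem}

\begin{proof}
Write $\vec r_0=M\vec x_f$ with $f\ne0$. By \eqref{eq:ABT}, $p(AB)\vec r_0=M\vec x_{p(T)f}$ for every polynomial $p$. Hence \eqref{eq:normeq} gives
\[
\frac{|\vec r_n|}{|\vec r_0|}\le c_M\frac{\rho_n(T,f)}{\|f\|_0}.
\]
Estimate \eqref{eq:every1} follows from Lemma~\ref{le:moret} with $\lambda=1$ and Lemma~\ref{le:T}.

For \eqref{eq:every2}, let $q$ be the minimizer in the definition of $\rho_n(S,Qf)$ and let $p(z)=(1-z)q(z)$. Since $QT=SQ$, we have $p(T)f=\hat m\,q(S)Qf$. By \eqref{eq:E} and Lemmas~\ref{le:diss} and \ref{le:S},
\[
\|p(T)f\|_0\le\mu\eta\,\rho_n(S,Qf)\le5\mu\eta\exp\Big(-\frac{n}{41(1+\alpha_1^h)g_n}\Big)\|\nabla Qf\|_0 .
\]
The bound $\|\nabla Qf\|_0\le\eta\|D_H\|\,\|f\|_0$ completes the proof.
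\end{proof}

An FOV bound of the kind proved in \cite{Ha11} corresponds to the case in which even the largest of the numbers $\alpha_j^h$ is small.

\begin{corollary}
\label{co:fov}
Let $A$ be invertible and $\alpha_1^h<1$. Then $A_H$ is invertible and the FOV of $ABM$ is contained in
\[
\Big\{\,t(1+z)\ \Big|\ \lambda_{\min}(M)\le t\le\lambda_{\max}(M),\ |z|\le\frac{\alpha_1^h}{1-\alpha_1^h}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $v_H\in V_H$ satisfy $a(v_H,v)=0$ for all $v\in V_H$, and set $w=-E\hat mv_H$. Testing separately with $V_H$ and $W$ shows that $a(v_H,v)=(\nabla w,\nabla v)$ for all $v\in V_h$. Hence $v_H=w+P_h\hat mw$, and so $w=-ED_h\hat mw$. By \eqref{eq:E} and $\alpha_1^h<1$, we get $w=0$ and then $v_H=0$. Thus $A_H$ is invertible.

The identity $D_H=D_hT$ now gives $\alpha_1^H\le\alpha_1^h(1+\alpha_1^H)$. Finally, $\vec x_f^*ABM\vec x_f=(Tf,f)$ and $\|I-T\|\le\alpha_1^H$.
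\end{proof}

If $\sigma\ge\sigma_0>0$, taking imaginary parts shows that $\|P_h\|,\|P_H\|\le1/\sigma_0$. For a fixed constant loss in a convex domain, the corollary therefore replaces $\kappa^3H\ll1$ by $\kappa^2H\ll1$. This is the analogue for \eqref{eq:B} of the condition in \cite{GST}.

The gain in Theorem~\ref{th:every} is that it remains useful when $\alpha_1^h$ and $\alpha_1^H$ are large. For example, suppose that $\alpha_j^h,\alpha_j^H\le1/3$ for $j>J$. Then \eqref{eq:every1} gives
\[
|\vec r_n|\le c_M\big(\alpha_1^H(1+\alpha_1^h)\big)^J(4/9)^{n-J}|\vec r_0|\qquad\text{for }n\ge J,
\]
so the stability constants enter the number of iterations only through their logarithms. It remains to estimate the products in Theorem~\ref{th:every} without any knowledge of $\sigma$.

\section{Two-level preconditioner for most wavenumbers}
\label{sec:most}

We now fix $\Lambda>0$ and a loss function with $0\le\sigma\le\Lambda$, and let $t=\kappa^2$ vary in $[\Lambda,2\Lambda]$. If $\sigma=0$, the matrices $A$ and $A_H$ are singular for some values of $t$, so some wavenumbers must be excluded. In this section, $c$ and $C$ are positive constants that depend only on $d$.

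Let $V$ be a finite dimensional subspace of $H_0^1(\Omega)$ with the $L^2$ inner product. Define the self-adjoint operators $L$ and $\Sigma$ on $V$ by
\[
(Lu,v)=(\nabla u,\nabla v),\qquad(\Sigma u,v)=(\sigma u,v),
\]
and let $Z=L+\ii\Sigma$. The eigenvalues of $Z$, repeated according to algebraic multiplicity, are $\zeta_j=x_j+\ii y_j$. They satisfy $0\le y_j\le\Lambda$. The discrete solution operator is $P(t)=(Z-t)^{-1}$.

Although $Z$ need not be normal, the sign of $\sigma$ allows us to bound products of singular values of $P(t)$ by the eigenvalues alone.

\begin{lemma}
\label{le:det}
Let $t\in\mathbb R$ not be an eigenvalue of $Z$, and let $w>0$. Then
\[
\frac12\sum_j\log\big(1+w^2s_j(P(t))^2\big)\le\int_0^w\sum_j\frac{y_j+v}{(x_j-t)^2+(y_j+v)^2}\,dv .
\]
\end{lemma}

\begin{proof}
With $Y=Z-t$, we have
\[
(Y+\ii w)^*(Y+\ii w)=Y^*Y+2w\Sigma+w^2\ge Y^*Y+w^2 .
\]
Taking determinants and dividing by $\det(Y^*Y)$ gives
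\[
\prod_j\big(1+w^2s_j(P(t))^2\big)\le\prod_j\frac{|\zeta_j-t+\ii w|^2}{|\zeta_j-t|^2}.
\]
The $j$th term of the integrand is the derivative of $\log|\zeta_j-t+\ii v|$ with respect to $v$. Taking logarithms completes the proof.
\end{proof}

The integrand is a sum of Poisson kernels, and each of them has integral $\pi$ with respect to $t$. This holds wherever the eigenvalues lie, which is why the next estimate does not depend on $\sigma$.

\begin{lemma}
\label{le:average}
Let $0<\varepsilon<1$. There is a set of measure at most $\varepsilon\Lambda/2$ such that, for every $t\in[\Lambda,2\Lambda]$ outside it, $P(t)$ exists and
\begin{equation}
\label{eq:mean}
\prod_{j=1}^n\big(a_0+a_1s_j(P(t))\big)^{1/n}\le
C\Big(a_0+\frac{a_1}{\Lambda}+a_1\frac{|\Omega|\Lambda^{d/2-1}}{\varepsilon n}\Big)
\end{equation}
for all $n\ge1$ and all $a_0,a_1\ge0$.
\end{lemma}

\begin{proof}
By the min-max principle, the $j$th eigenvalue $\lambda_j$ of $L$ is at least the $j$th Dirichlet eigenvalue of $\Omega$. The inequality of Li and Yau \cite{LY} therefore gives $\lambda_j\ge c(j/|\Omega|)^{2/d}$. We have
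\[
(Z+\Lambda)^{-1}=\big(I-\ii(Z+\Lambda)^{-1}\Sigma\big)(L+\Lambda)^{-1}.
\]
The first factor has norm at most $2$, because $\|(Z+\Lambda)^{-1}\|\le1/\Lambda$ and $\|\Sigma\|\le\Lambda$. By Schur's inequality, the sum of the squared moduli of the eigenvalues of an operator is at most the square of its Hilbert--Schmidt norm. As $d\le3$, this yields
\begin{equation}
\label{eq:weyl}
\sum_j|\zeta_j+\Lambda|^{-2}\le4\int_0^\infty\frac{ds}{\big(c(s/|\Omega|)^{2/d}+\Lambda\big)^2}\le C|\Omega|\Lambda^{d/2-2}.
\end{equation}

We split the sum in the integrand of Lemma~\ref{le:det} into two parts. Let $t\in[\Lambda,2\Lambda]$ and $0<v\le\Lambda$. If $|\zeta_j+\Lambda|>6\Lambda$, then
\[
|\zeta_j-t+\ii v|\ge|\zeta_j-t|\ge\tfrac12|\zeta_j+\Lambda|,\qquad y_j+v\le2\Lambda .
\]
By \eqref{eq:weyl}, these eigenvalues contribute at most $C|\Omega|\Lambda^{d/2-1}$.

Again by \eqref{eq:weyl}, there are at most $C|\Omega|\Lambda^{d/2}$ remaining eigenvalues. Let $p_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel, with $p_0$ the unit mass at zero. Let $\nu$ be the sum of the probability measures $p_{y_j}(\cdot-x_j)$ over the remaining eigenvalues. Since $p_v*p_y=p_{v+y}$, their contribution is $\pi(p_v*\nu)(t)$.

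Let $\mathcal M\nu$ be the Hardy--Littlewood maximal function of $\nu$. Then $p_v*\nu\le\mathcal M\nu$ for all $v>0$, and the set where $\mathcal M\nu>s$ has measure at most $C\nu(\mathbb R)/s$ \cite[Chapters I and III]{St}. Thus $\mathcal M\nu(t)\le C|\Omega|\Lambda^{d/2-1}/\varepsilon$ outside a set of measure at most $\varepsilon\Lambda/2$. This set contains all eigenvalues of $Z$ in $[\Lambda,2\Lambda]$, because they are atoms of $\nu$.

For the other values of $t$, Lemma~\ref{le:det} gives
\[
\prod_j\big(1+w^2s_j(P(t))^2\big)^{1/2}\le e^{\varrho w}\quad\text{for all }0<w\le\Lambda,
\qquad\varrho=C|\Omega|\Lambda^{d/2-1}/\varepsilon .
\]
Since $a_0+a_1s\le(a_0+a_1/w)(1+w^2s^2)^{1/2}$, the left hand side of \eqref{eq:mean} is at most $(a_0+a_1/w)e^{\varrho w/n}$. The choice $w=\min\{\Lambda,n/\varrho\}$ completes the proof.
\end{proof}

We are now ready for the main result. Let
\[
N=|\Omega|\Lambda^{1+d/2}\eta^2,\qquad\theta=\alpha_1^h\le\mu\eta^2\big(1+\mu\|P_h\|\big).
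\]

\begin{theorem}
\label{th:most}
Fix the spaces $V_H\subset V_h$, a loss function with $0\le\sigma\le\Lambda$, and $0<\varepsilon<1$. Set
\[
\gamma_n=\Lambda\eta^2+\frac{N}{\varepsilon n}.
\]
There is a set $\mathcal Z\subset[\Lambda,2\Lambda]$ of measure at most $\varepsilon\Lambda$ with the following property. If $\kappa^2\in[\Lambda,2\Lambda]\setminus\mathcal Z$, then $A$ and $A_H$ are invertible and, for every initial residual and every $n\ge1$,
\begin{align}
|\vec r_n|&\le c_M\big(C\gamma_n(1+\gamma_n)\big)^n|\vec r_0|,\label{eq:most1}\\
|\vec r_{n+1}|&\le Cc_M\gamma_1\exp\Big(-\frac{c\,n}{(1+\theta)(1+\gamma_n)}\Big)|\vec r_0|.\label{eq:most2}
\end{align}
The constants $c$ and $C$ depend only on $d$.
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the union of the sets given by Lemma~\ref{le:average} for $V=V_h$ and $V=V_H$. For $V=V_h$ we have $P(\kappa^2)=P_h$. For $V=V_H$, the operator $P_H$ is $P(\kappa^2)$ extended by zero to the $L^2$ orthogonal complement of $V_H$, so the two have the same singular values.

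We use \eqref{eq:alpha} and $\mu\le3\Lambda$. Applying \eqref{eq:mean} with $a_1=\mu^2\eta^2$, and with $a_0=\mu\eta^2$ or $a_0=1+\mu\eta^2$, gives
\begin{equation}
\label{eq:means}
\prod_{j=1}^n\alpha_j^{1/n}\le C\gamma_n,\qquad\prod_{j=1}^n(1+\alpha_j)^{1/n}\le C(1+\gamma_n)
\end{equation}
for both $\alpha_j=\alpha_j^h$ and $\alpha_j=\alpha_j^H$. Inserting these bounds in Theorem~\ref{th:every} completes the proof.
\end{proof}

\begin{corollary}
\label{co:count}
There is a constant $c_0>0$, depending only on $d$, such that the following holds in the setting of Theorem~\ref{th:most}. Let $\Lambda\eta^2\le c_0$, $\kappa^2\in[\Lambda,2\Lambda]\setminus\mathcal Z$ and $0<\tau<1$. Then $|\vec r_n|\le\tau|\vec r_0|$ as soon as
\begin{equation}
\label{eq:count1}
n\ge C\frac N\varepsilon+\log_2\frac{c_M}{\tau}
\end{equation}
or
\begin{equation}
\label{eq:count2}
n\ge C\sqrt{(1+\theta)(1+N/\varepsilon)}\;\log\frac{c_M(2+N/\varepsilon)}{\tau}.
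\end{equation}
\end{corollary}

\begin{proof}
If $c_0\le1$ is small enough and $n\ge CN/\varepsilon$, the base of the power in \eqref{eq:most1} is at most $1/2$. This proves the first claim.

For the second, let $\Gamma=1+N/\varepsilon$ and let $\mathcal L\ge\log2$ be the logarithm in \eqref{eq:count2}. We have $\gamma_1\le\Gamma$ and $1+\gamma_n\le2+\Gamma/n$. By \eqref{eq:means} with $n=1$, also $1+\theta\le C\Gamma$. If $n\ge C_1\sqrt{(1+\theta)\Gamma}\,\mathcal L$ with $C_1\ge1$, it follows that
\[
\frac{n}{(1+\theta)(1+\gamma_n)}\ge\frac{\min\{n,\,n^2/\Gamma\}}{4(1+\theta)}\ge c\,C_1\mathcal L .
\]
For large $C_1$, the right hand side of \eqref{eq:most2} is then at most $\tau|\vec r_0|$. The one additional step is absorbed in the constant.
\end{proof}

In a convex domain, Lemma~\ref{le:eta} gives $N\le C|\Omega|\kappa^{d+2}H^2$, now with $C$ depending also on the shape regularity. On quasi-uniform meshes, Corollary~\ref{co:count} then yields \eqref{eq:intro1} and \eqref{eq:intro2}. In a general polyhedron, the same statements hold with $H^{1+2\delta}$ in place of $H^2$ and with constants that depend on $\Omega$.

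The first bound needs no information about the medium beyond $0\le\sigma\le\Lambda$. The second is the better one when the fine grid problem is stable. For example, let $\Omega$ be convex, let $\|P_h\|=O(1/\kappa)$, and keep $\kappa H$ small and fixed. Then $N=O(\kappa^d)$ and $\theta=O(\kappa)$, so $O(\kappa^{(d+1)/2}\log\kappa)$ steps suffice for fixed $\varepsilon$ and $\tau$. Neither bound requires the FOV to exclude the origin, which agrees with the experiments in \cite{Ha11}.

\section{A waveguide example}
\label{sec:example}

In this section, we show that the bounds of Corollary~\ref{co:count} are attained. Let $\Lambda=50$, and fix an integer $N_0\ge1$ and a number $X_0\ge1$. For $1/H\in\mathbb N$, let
\[
\Omega=(0,\ell)\times(0,1)^{d-1},\qquad\ell=N_0/H^2,\qquad\sigma=H^2/X_0 .
\]
We use bilinear or trilinear elements on the uniform meshes with side lengths $H$ and $h=H/2$. After rescaling, $\Omega$ is a waveguide of unit length whose width is comparable to the wavelength, and $H\to0$ is a high frequency limit.

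We take $\eta=CH$ as in Lemma~\ref{le:eta}. With constants depending only on $d$, we then have
\[
N\le CN_0,\qquad\theta\le CX_0,\qquad\alpha_1^H\le CX_0,\qquad c_M\le C .
\]
Moreover, $\Lambda\eta^2\to0$ as $H\to0$.

The relevant eigenvalues of the preconditioned matrix will tend to the image of an arithmetic progression under a M\"obius map. We first bound polynomials on such a set from below.

\begin{lemma}
\label{le:poly}
Let $y_0\in\mathbb R$, $0<\varsigma\le Y/6$ and $1\le n\le Y/6$. Every polynomial $p$ with $\deg p\le n$ and $p(0)=1$ satisfies
\[
\sup_{j\in\mathbb Z}\Big|p\Big(1-\frac{Y}{j+y_0+\ii\varsigma}\Big)\Big|
\ge\frac12\exp\Big(-\frac{11\,n\varsigma(n+\varsigma)}{Y^2}\Big).
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\epsilon$, and let $F(y)=p(1-Y/(y+\ii\varsigma))$. This rational function has at most one pole, at $-\ii\varsigma$, of order at most $n$. It satisfies $F(Y-\ii\varsigma)=1$. Let $a=\pi n/2$.

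We first show that $|F(y_1)|\le2\epsilon$ for all real $y_1$ with $|y_1|\ge a$. Set $b=\pi/(2|y_1|)\le1/n$ and
\[
G(y)=F(y)\Big(\frac{\sin b(y+\ii\varsigma)}{\cosh b\varsigma}\Big)^n .
\]
For real $y$, we have $|\sin b(y+\ii\varsigma)|^2=\sin^2by+\sinh^2b\varsigma$. The second factor of $G$ therefore has modulus at most one on $\mathbb R$, with equality at $y_1$. The function $G$ is entire, of exponential type at most one, and bounded on $\mathbb R$. For such functions, Bernstein's inequality \cite[Chapter 11]{Bo} states that $\sup_{\mathbb R}|G'|\le\sup_{\mathbb R}|G|$. Every real point is within distance $1/2$ of $y_0+\mathbb Z$, so
\[
\sup_{\mathbb R}|G|\le\epsilon+\tfrac12\sup_{\mathbb R}|G| .
\]
Hence $|F(y_1)|=|G(y_1)|\le2\epsilon$.

The map $\omega\mapsto a\sin\omega$ takes the strip $|\Re\omega|<\pi/2$ conformally onto the complement of $\{y\in\mathbb R \mid |y|\ge a\}$. Define $\beta>0$ by $a\sinh\beta=\varsigma$. The function
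\[
F(a\sin\omega)\tan^n\frac{\omega+\ii\beta}{2}
\]
is holomorphic and bounded in the strip. On the boundary the tangent has modulus one, so the function has modulus at most $2\epsilon$ there. By the Phragm\'en--Lindel\"of principle, the same bound holds in the strip.

Let $\omega=u-\ii v$ be the point with $a\sin\omega=Y-\ii\varsigma$, that is,
\[
a\sin u\cosh v=Y,\qquad a\cos u\sinh v=\varsigma .
\]
Evaluating at this point gives
\[
2\epsilon\ge\Big(\frac{1-x}{1+x}\Big)^{n/2},\qquad x=\frac{\cos u}{\cosh(v-\beta)}.
\]
We have $e^v\ge\cosh v\ge Y/a\ge3$, and hence $\sinh v\ge Y/(2a)$. Also $e^\beta\le1+2\varsigma/a$. Therefore
\[
\cos u\le\frac{2\varsigma}{Y},\qquad\cosh(v-\beta)\ge\frac{Y}{2(a+2\varsigma)},\qquad
x\le\frac{8\varsigma(n+\varsigma)}{Y^2}\le\frac12 .
\]
The inequality $\frac12\log\frac{1+x}{1-x}\le\frac43x$ for $0\le x\le\frac12$ completes the proof.
\end{proof}

Let $\Psi_n(H,\kappa)$ be the maximum of $|\vec r_n|/|\vec r_0|$ over all nonzero initial residuals.

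\begin{theorem}
\label{th:lower}
In the above example, for $1\le n\le N_0/6$,
\[
\liminf_{H\to0}\ \inf_{\kappa^2\in[\Lambda,2\Lambda]}\Psi_n(H,\kappa)\ge
\frac12\exp\Big(-\frac{n^2}{N_0X_0}-\frac{n}{X_0^2}\Big).
\]
\end{theorem}

\begin{proof}
Take any sequence of pairs $(H,\kappa)$ with $H\to0$ and $\kappa^2\in[\Lambda,2\Lambda]$. It suffices to prove the bound along a subsequence. Let
\[
k_H=\big(\kappa^2-(d-1)\pi^2\big)^{1/2},\qquad j_H=\lfloor k_H\ell/\pi\rfloor .
\]
Passing to a subsequence, we may assume that $k_H\to k\in[5,10]$ and that $j_H-k_H\ell/\pi$ converges.

For a fixed $j\in\mathbb Z$, let $\xi_j=\pi(j_H+j)/\ell$ and
\[
\varphi_j(x)=\sin(\xi_jx_1)\prod_{i=2}^d\sin(\pi x_i).
\]
The nodal interpolants $\varphi_j^H\in V_H$ and $\varphi_j^h\in V_h$ are eigenfunctions of the respective discrete Laplacians. In one dimension, the eigenvalue belonging to the frequency $\xi$ is
\[
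\frac{6}{H^2}\,\frac{1-\cos H\xi}{2+\cos H\xi}=\xi^2+\frac{H^2\xi^4}{12}+O(H^4).
\]
By the tensor product structure, the eigenvalue of $\varphi_j^H$ is
\[
\lambda_j^H=\xi_j^2+(d-1)\pi^2+\frac{H^2}{12}\big(\xi_j^4+(d-1)\pi^4\big)+O(H^4),
\]
and the same formula with $h$ in place of $H$ holds for $\lambda_j^h$.

We measure these numbers in units of the eigenvalue spacing $\Delta=2\pi k/\ell=2\pi kH^2/N_0$. For some $y_0\in\mathbb R$ independent of $j$,
\[
\frac{\lambda_j^H-m}{\Delta}\to j+y_0+\ii\varsigma,\qquad\frac{\lambda_j^H-\lambda_j^h}{\Delta}\to Y,
\]
where
\[
\varsigma=\frac{N_0}{2\pi kX_0}\le\frac{N_0}{30X_0},\qquad
Y=\frac{k^4+(d-1)\pi^4}{32\pi k}\,N_0\ge N_0 .
\]
Consequently,
\[
\frac{\lambda_j^h-m}{\lambda_j^H-m}\to z_j=1-\frac{Y}{j+y_0+\ii\varsigma}.
\]

Next, we show that $\varphi_j^h$ is an approximate eigenfunction of the $L^2$ adjoint $T^*$. As $\sigma$ is constant,
\[
T^*\varphi_j^h=(\lambda_j^h-\bar m)(P_H^*+Q^*)\varphi_j^h,\qquad
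P_H^*\varphi_j^H=\frac{\varphi_j^H}{\lambda_j^H-\bar m}.
\]
Here $\lambda_j^h-\bar m=O(H^2)$ and $\|P_H\|\le1/\sigma=O(H^{-2})$. As an operator on $V_h$, $Q$ has norm at most $\eta^2\|D_H\|=O(1)$. The interpolation error estimate gives $\|\varphi_j^h-\varphi_j^H\|_0=O(H^2)\|\varphi_j^h\|_0$. It follows that
\[
\|T^*\varphi_j^h-\bar z_j\varphi_j^h\|_0=o(1)\|\varphi_j^h\|_0 .
\]

Let $\vec e_j$ be the normalized coefficient vector of $\varphi_j^h$. These are discrete sine vectors, so any fixed finite number of them are orthonormal for small $H$. By \eqref{eq:ABT}, $(AB)^*$ is the matrix of $T^*$. Since $c_M$ and $\|T\|\le1+\alpha_1^H$ are bounded, we obtain
\begin{equation}
\label{eq:left}
\big|\vec e_j^*(AB)^i-z_j^i\vec e_j^*\big|\to0\qquad\text{for }0\le i\le n .
\end{equation}

Let $J\subset\mathbb Z$ be a finite set with more than $n$ elements. Let $\omega_j$, $j\in J$, be positive weights with sum one, and take $\vec r_0=\sum_{j\in J}\sqrt{\omega_j}\,\vec e_j$. By Bessel's inequality,
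\[
|p(AB)\vec r_0|^2\ge\sum_{j\in J}|\vec e_j^*p(AB)\vec r_0|^2 .
\]
The right hand side is a Hermitian form in the $n+1$ coefficients of $p$. By \eqref{eq:left}, it converges to $\sum_{j\in J}\omega_j|p(z_j)|^2$. The limit is positive definite, because the points $z_j$ are distinct. Hence the minima under the constraint $p(0)=1$ converge, and
\[
\liminf\Psi_n^2\ge\min_{p}\sum_{j\in J}\omega_j|p(z_j)|^2 .
\]
By the minimax theorem, the maximum of the right hand side over nonnegative weights is $\min_p\max_{j\in J}|p(z_j)|^2$; compare \cite{GG}. Positive weights give the same supremum, as one sees by mixing in a small multiple of the uniform weights.

Finally, let $J$ increase to $\mathbb Z$. The minimizing polynomials have modulus at most one at $n+1$ fixed points, so they have a convergent subsequence. Therefore
\[
\liminf\Psi_n\ge\inf_p\sup_{j\in\mathbb Z}|p(z_j)| .
\]
Lemma~\ref{le:poly} and the above bounds for $\varsigma$ and $Y$ complete the proof.
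\end{proof}

As $\frac12e^{-1/2}>\frac14$, Theorem~\ref{th:lower} has the following consequence. For small $H$ and every $\kappa^2\in[\Lambda,2\Lambda]$, some initial residual is not reduced by a factor of four within
\[
\tfrac16\min\big\{N_0,\ \sqrt{N_0X_0},\ X_0^2\big\}
\]
steps. For weak losses, $X_0\ge N_0$, the minimum is $N_0$. Thus \eqref{eq:count1} is attained up to a constant for fixed $\varepsilon$ and $\tau$. For $N_0^{1/3}\le X_0\le N_0$, the minimum is $\sqrt{N_0X_0}$, and \eqref{eq:count2} is attained up to its logarithmic factor.

The example relies on the regular spacing of the waveguide eigenvalues. On a fixed domain, clustering of the eigenvalues could make GMRES faster, and we leave the optimality of the bounds in that case open.

\end{document}
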